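# Topological Limits of Lipschitz Auto-Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian mixture with noise level $\sigma$ and centres in a ball of radius $R$, the Gaussian interpolation flow gives an auto-encoder with a $1/\sigma$-Lipschitz encoder and a $\sigma e^{R^2/2\sigma^2}$-Lipschitz decoder. We determine how far any method can improve this pair of constants, on the exponential scale as $\sigma\to0$. For every compact set of centres, constants $e^{\alpha/\sigma^2}$ for the decoder and $e^{\beta/\sigma^2}$ for the encoder are possible if and only if a topological condition holds: every complex can be contracted while half the squared distance to the centres rises by at most $(j+1)\alpha+j\beta$ on its $j$-skeleton. Here encoders may be random, and distributions are matched up to a factor tending to one. In the plane, the condition reduces to two persistence lengths. For spheres and their products, exact invertible maps attain the whole optimal region. The flow is optimal for spheres, but on a V-shaped curve it loses the entire exponential factor.

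## 1. Introduction

Many generative models consist of a decoder, which turns Gaussian noise into data, and an encoder, which recovers a latent code from a data point. Their Lipschitz constants control how errors propagate through reconstruction and through translation between domains.

Continuous normalizing flows provide both maps by integrating one differential equation in two directions. Gao, Huang and Jiao (2023) study the flows obtained from Gaussian denoising, which they call Gaussian interpolation flows (GIFs). They prove that GIFs are Lipschitz auto-encoders for several classes of targets. One class consists of the mixtures $\nu_\sigma=\gamma_{d,\sigma^2}*\rho$, with $\rho$ supported in a ball of radius $R$. These are the targets produced by early stopping for bounded data. The decoder and encoder constants satisfy
$$L_D\le\sigma e^{R^2/(2\sigma^2)},\qquad L_E\le1/\sigma. \tag{1.1}$$

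For two equally weighted antipodal centres, no decoder does better (Salmona et al., 2022). That argument rests on separated modes. It does not say whether the exponential is needed for data on a connected manifold, or whether the cost can be moved to the encoder. A topological mismatch between data and noise forces bi-Lipschitz constants to diverge (Cornish et al., 2020), but that result gives no rate.

In this work, we find the optimal rates for every compactly supported $\rho$. The mechanism is a count. Encode a $j$-dimensional piece of the data, interpolate it to an independent Gaussian point, and decode. The resulting contraction has about $L_D^{j+1}L_E^j$ distinguishable points, each distributed like a sample. It therefore avoids regions of probability much smaller than $L_D^{-j-1}L_E^{-j}$. Topology can force every contraction to cross such a region. We prove that this is the only obstruction.

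### 1.1 Our main contributions

- In Sections 3 and 4, we define a region $\mathcal A(K)$ of exponents from the topology of the neighbourhoods of $K=\operatorname{supp}\rho$. The exponents of every auto-encoder lie in this region, whatever its latent dimension (Theorem 7). In particular, every closed manifold forces exponential constants.
- In Section 5, we attain every point of $\mathcal A(K)$ with a random encoder, exact reconstruction, and relative density error at most $e^{-1/\sigma}$ (Theorem 10). For products of spheres, we attain every point with exact invertible maps (Theorem 11).
- In Section 6, we compare these limits with (1.1). The exponent $R^2/2$ can be halved for all connected $K$, and no further in general. We also compute $\mathcal A(K)$ for every planar set, and give a target on which the GIF attains (1.1) although an exact auto-encoder with $L_D\le3R$ and $L_E\le2/\sigma$ exists.

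## 2. Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\gamma_{d,\sigma^2}=N(0,\sigma^2\mathbf I_d)$ and $\gamma_d=\gamma_{d,1}$. The standard Gaussian density in any dimension is $\varphi$. In one dimension, its distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Inequalities between measures hold on all Borel sets. The $j$-skeleton of a complex $P$ is $P^{(j)}$. Throughout, $\lambda=\sigma^{-2}$.

### 2.1 Assumptions

The following standing assumption is case (iii) of Assumption 2 in Gao et al. (2023).

**Assumption 1.** The target is $\nu_\sigma=\gamma_{d,\sigma^2}*\rho$, where $\rho$ is a fixed probability measure with support $K\subset\{|x|\le R\}$.

Let $p$ be the density of $\nu_\sigma$, and put
$$d_K(x)=\operatorname{dist}(x,K),\qquad V=\tfrac12d_K^2,\qquad K_c=\{V<c\}\quad(c>0).$$
The convolution formula gives
$$e^{-\lambda(|x|+R)^2/2}\le(2\pi\sigma^2)^{d/2}p(x)\le e^{-\lambda V(x)},\qquad|\sigma^2\nabla\log p(x)+x|\le R. \tag{2.1}$$
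Since $\inf_{y\in K}\rho(B(y,\eta))>0$ for every $\eta>0$, it also gives
$$\sigma^2\log p\to-V\quad\text{locally uniformly as }\sigma\to0. \tag{2.2}$$

### 2.2 The flow of a Gaussian mixture

The GIF follows the laws of $a_t\mathsf Z+b_t\mathsf X$, where $\mathsf Z\sim\gamma_d$ and $\mathsf X\sim\nu_\sigma$ are independent and $(a_t,b_t)$ runs from $(1,0)$ to $(0,1)$. Divide $x$ and $b_t$ by $(a_t^2+\sigma^2b_t^2)^{1/2}$, and call the results $y$ and $u$. With $\mathsf S\sim\rho$, the flow equation becomes
$$\frac{dy}{du}=\mathbb E[\mathsf S\mid u\mathsf S+\mathsf Z=y],\qquad0\le u\le1/\sigma.$$
Its flow map $Y_{u,u'}$ sends $\mathrm{Law}(u\mathsf S+\mathsf Z)$ to $\mathrm{Law}(u'\mathsf S+\mathsf Z)$, and the GIF decoder is $\sigma Y_{0,1/\sigma}$. The velocity has Jacobian $u\Sigma_u(y)$, where $\Sigma_u(y)=\mathrm{Cov}(\mathsf S\mid u\mathsf S+\mathsf Z=y)$. Grönwall's inequality gives the following known estimate.

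**Lemma 1** (Mikulincer and Shenfeld, 2023; Gao et al., 2023). *Suppose $\Sigma_u(y)\preceq\kappa\mathbf I_d$ for all $u$ and $y$. For $u\le u'$, the map $Y_{u,u'}$ is $e^{\kappa(u'^2-u^2)/2}$-Lipschitz, and its inverse is $1$-Lipschitz.*

Taking $\kappa=R^2$ yields (1.1).

### 2.3 Gaussian inequalities

The next lemma uses the rotation argument of Maurey and Pisier (Pisier, 1986). The one after it is a quantitative form of the Knothe–Rosenblatt rearrangement.

**Lemma 2.** *Let $D:\mathbb R^m\to\mathbb R^d$ be $L$-Lipschitz. Let $\mathsf Z,\mathsf Z'\sim\gamma_m$ be independent, and put $\mathsf Z_\theta=\mathsf Z\cos\theta+\mathsf Z'\sin\theta$. For $r,\varepsilon>0$,*
$$\mathbb P\Big(\max_{0\le\theta\le\pi/2}d_K(D(\mathsf Z_\theta))\ge r+\varepsilon\Big)\le(1+2L/\varepsilon)\,\mathbb P\big(d_K(D(\mathsf Z))>r\big).$$

**Lemma 3.** *Let $\Theta\ge2$, and let $w:\mathbb R^m\to[\Theta^{-1},\Theta]$ be $\Theta$-Lipschitz with $\int w\,d\gamma_m=1$. There is a bijection $T$ with $T_\#\gamma_m=w\gamma_m$ such that $T$ and $T^{-1}$ are $\Theta^{C(m)}$-Lipschitz.*

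## 3. Lipschitz auto-encoders

**Definition 4** (Auto-encoder). An auto-encoder for $\nu$, with latent dimension $m$ and *slack* $M\ge1$, consists of a decoder $D:\mathbb R^m\to\mathbb R^d$ and a measurable family of encoders $E_\xi:\mathbb R^d\to\mathbb R^m$ indexed by a random seed $\xi$. They must satisfy
$$D\circ E_\xi=\mathrm{id}\ \text{ for all }\xi,\qquad D_\#\gamma_m\le M\nu,\qquad\mathrm{Law}(E_\xi(\mathsf X))\le M\gamma_m,$$
where $\mathsf X\sim\nu$ is independent of $\xi$. We set $L_D=\mathrm{Lip}(D)$ and $L_E=\sup_\xi\mathrm{Lip}(E_\xi)$. The auto-encoder is *invertible* if $m=d$, $M=1$ and $E_\xi=D^{-1}$.

The definition implies $L_DL_E\ge1$ and $\nu/M\le D_\#\gamma_m\le M\nu$. GIFs are invertible auto-encoders. Flows that pad the data with independent noise are also covered, with the padding as the seed.

**Definition 5** (Exponents). Let $\alpha,\beta\ge0$. A family of auto-encoders for $\nu_\sigma$ *attains* $(\alpha,\beta)$ if
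$$\limsup_{\sigma\to0}\sigma^2\log L_D\le\alpha,\qquad\limsup_{\sigma\to0}\sigma^2\log L_E\le\beta.$$

We associate with $(\alpha,\beta)$ the nondecreasing sequence
$$\ell_j=(j+1)\alpha+j\beta,\qquad j=0,1,2,\dots$$

**Definition 6** (Admissible region). A pair $(\alpha,\beta)\in[0,\infty)^2$ belongs to $\mathcal A(K)$ if the following holds. For every finite simplicial complex $P$, every continuous $f:P\to\mathbb R^d$ and every $\varepsilon>0$, there is a homotopy $h$ from $f$ to a constant map with
$$V(h(v,\theta))\le V(f(v))+\ell_j+\varepsilon\qquad\text{for all }j,\ v\in P^{(j)},\ \theta\in[0,1]. \tag{3.1}$$

This condition involves neither the weights of $\rho$ nor any Lipschitz bound on $h$.

## 4. Topological lower bounds

**Theorem 7** (Lower bound). *Suppose that auto-encoders for $\nu_\sigma$ attain $(\alpha,\beta)$ along some sequence $\sigma\to0$, with $\sigma^2\log M\to0$ and arbitrary latent dimensions. Then $(\alpha,\beta)\in\mathcal A(K)$.*

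Persistent homology turns this into explicit inequalities. Let $\mathrm{pers}_k(K)$ be the supremum of $c'-c$ over all $0<c\le c'$ for which
$$\tilde H_k(K_c;\mathbb Z_2)\to\tilde H_k(K_{c'};\mathbb Z_2)$$
is nonzero. Set it to zero if there is no such pair. This is the length of the longest bar in degree $k$.

**Corollary 8.** *Every $(\alpha,\beta)\in\mathcal A(K)$ satisfies $(k+1)\alpha+k\beta\ge\mathrm{pers}_k(K)$ for all $k$. If $K$ is a closed smooth submanifold of dimension $k\ge1$ and reach $r_K$, then*
$$(k+1)\alpha+k\beta\ge r_K^2/2.$$

For invertible auto-encoders, comparing the variances of $\nu_\sigma$ and $\gamma_d$ shows that neither constant can be exponentially small. On such a manifold, they therefore satisfy
$$L_DL_E\ge\exp\Big(\frac{r_K^2-o(1)}{2(k+1)\sigma^2}\Big).$$

For spheres there is also a bound at fixed noise, free of the ambient and latent dimensions.

**Proposition 9** (Fixed noise). *Let $\rho$ be uniform on a centred $k$-sphere of radius $R$ in $\mathbb R^d$, where $k\ge1$ and $R^2\ge2(k+1)\sigma^2$. Every auto-encoder for $\nu_\sigma$ satisfies*
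$$M^2L_D^{k+1}L_E^k\ge\tfrac15(\sigma/R)^k\,\sigma e^{R^2/(2\sigma^2)}.$$
*The GIF satisfies $L_D^{k+1}L_E^k\le\sigma e^{R^2/(2\sigma^2)}$.*

## 5. Attainability of the lower bounds

**Theorem 10** (Attainability). *Every $(\alpha,\beta)\in\mathcal A(K)$ is attained by auto-encoders for $\nu_\sigma$ with latent dimension $2d+1$ and slack $M\le1+e^{-1/\sigma}$.*

Theorems 7 and 10 identify $\mathcal A(K)$ as the set of attainable exponents.

The decoder in Theorem 10 is a continuous rejection sampler. It returns an accepted proposal unchanged, and carries a rejected one to a base point along a contraction. Before the contraction starts, the proposal is rounded towards a grid. The latent points that are in transit from a $j$-dimensional cell then have relative mass about $e^{-\lambda\ell_j}$. This pays exactly for the loss of density allowed by (3.1).

For products of spheres, neither randomness nor slack is needed.

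**Theorem 11** (Products of spheres). *Let $K=\prod_{i=1}^nR_i\mathbb S^{k_i}\subset\prod_i\mathbb R^{k_i+1}$, with $k_i\ge0$, and let $\rho$ be uniform. Then*
$$\mathcal A(K)=\{(\alpha,\beta)\in[0,\infty)^2:\ (k_i+1)\alpha+k_i\beta\ge R_i^2/2\ \text{ for all }i\}.$$
*Every point of this region is attained by invertible auto-encoders.*

For one sphere of dimension $k\ge1$, the optimal trade-off is a segment. The GIF attains the endpoint $(R^2/(2k+2),0)$. At the other endpoint, $(0,R^2/(2k))$, the encoder carries the whole exponential cost.

## 6. Applications to generative modeling

We first determine how far connectivity improves (1.1).

**Corollary 12** (Connected data).

*(a) If every $K_c$ is $(k-1)$-connected, then $\mathcal A(K)$ contains all $\alpha,\beta\ge0$ with $(k+1)\alpha+k\beta\ge R^2/2$.*

*(b) The pair $(0,0)$ belongs to $\mathcal A(K)$ if and only if every $K_c$ is contractible.*

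The $k$-sphere shows that (a) is sharp. Taking $k=1$, every connected $K$ admits decoder exponent $R^2/4$ with a subexponential encoder, and the circle allows nothing smaller.

In the plane, the inequalities of Corollary 8 are also sufficient.

**Corollary 13** (Planar data). *For every nonempty compact $K\subset\mathbb R^2$,*
$$\mathcal A(K)=\{(\alpha,\beta)\in[0,\infty)^2:\ \alpha\ge\mathrm{pers}_0(K),\ \ 2\alpha+\beta\ge\mathrm{pers}_1(K)\}.$$

Consider the ring used in the experiments of Gao et al. (2023), which has eight equally spaced centres on a circle of radius $R$. Its open $r$-neighbourhood consists of disjoint discs for $r\le R\sin(\pi/8)$. It is an annulus for larger $r\le R$, and star-shaped for $r>R$. Hence
$$\mathrm{pers}_0=\tfrac12R^2\sin^2(\pi/8),\qquad\mathrm{pers}_1=\tfrac12R^2\cos^2(\pi/8).$$
With $\beta=0$, the optimal decoder exponent is $(2+\sqrt2)R^2/16\approx0.213R^2$. It is set by the central hole, since the gaps between modes require only about $0.073R^2$. With equal weights, the GIF fixes the origin, where $\Sigma_u=\frac12R^2\mathbf I_2$. Its exponent is therefore at least $0.25R^2$.

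The gap between the flow and the optimum can be the entire exponential, even among invertible auto-encoders.

**Proposition 14** (A V-shaped curve). *Let $\rho=\mathrm{Law}(\mathsf U,|\mathsf U|-R)$, with $\mathsf U$ uniform on $[-R,R]$, and let $\sigma\le R$. The GIF decoder has Lipschitz constant exactly $\sigma e^{R^2/(2\sigma^2)}$. There is an invertible auto-encoder with $L_D\le3R$ and $L_E\le2/\sigma$.*

## 7. Related work

Lipschitz transport from the Gaussian goes back to Caffarelli (2000), and its heat flow version to Kim and Milman (2012). Mikulincer and Shenfeld (2023) prove the exponential decoder bound for mixtures. Gao et al. (2023) treat general interpolation schedules and formulate the auto-encoding property. Stéphanovitch (2026) extends the regularity theory of these flows, and Iske and Schönlieb (2026) use them to approximate general densities with bi-Lipschitz maps. These works give upper bounds for particular constructions.

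Salmona et al. (2022) and Tam et al. (2026) derive lower bounds for multimodal targets from isoperimetry. This is the degree-zero obstruction, in which the encoder plays no role. Verine et al. (2022) use the volumes of dense and sparse sets to bound the approximation error of bi-Lipschitz flows. Qualitative topological obstructions appear in de Haan and Falorsi (2018) and Cornish et al. (2020). To our knowledge, the rates in positive degree, the encoder–decoder trade-off, and the matching constructions are new.

Several ideas in the proofs come from elsewhere. Random contractions underlie the filling inequalities of Gromov (2010). Our rounding step is a variant of the deformation of Federer and Fleming (1960). Stimper et al. (2022) use rejection sampling to change the topology of a flow's base distribution; our construction makes the rejection step Lipschitz at the optimal cost. Barcodes also govern the exponentially small eigenvalues of Witten Laplacians on forms (Le Peutrec, Nier and Viterbo, 2020), which is a spectral analogue of Corollary 8.

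## 8. Conclusions and discussion

The exponential cost of auto-encoding a Gaussian mixture is determined by how the neighbourhoods of its centres can be contracted. GIFs pay the minimal cost for spheres, but can pay an exponential cost where none is necessary.

The results have three limitations. Except in Propositions 9 and 14, the bounds are asymptotic with $K$ and $d$ fixed. They concern global Lipschitz constants and multiplicative density errors, so a model that is accurate only in total variation can avoid them. Finally, the general construction uses a random encoder and a vanishing slack. We have not determined for which sets, beyond the examples above, invertible auto-encoders attain all of $\mathcal A(K)$.

## Appendix A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Put $F=\min\{1,(d_K\circ D-r)_+/\varepsilon\}$. It is $L/\varepsilon$-Lipschitz, and $\nabla F=0$ almost everywhere on $\{F=0\}$. For each $\theta$, the vectors $\mathsf Z_\theta$ and $\dot{\mathsf Z}_\theta$ are independent standard Gaussians. By Rademacher's and Fubini's theorems, the chain rule holds almost surely for almost every $\theta$. Thus
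$$\mathbb E\max_\theta F(\mathsf Z_\theta)\le\mathbb EF(\mathsf Z)+\int_0^{\pi/2}\mathbb E|\nabla F(\mathsf Z_\theta)\cdot\dot{\mathsf Z}_\theta|\,d\theta\le(1+2L/\varepsilon)\gamma_m(F>0).$$
On the event in the lemma, the maximum equals one. ∎

**Proof of Lemma 3.** Let $\bar w_i(x_1,\dots,x_i)$ be the Gaussian average of $w$ over the remaining coordinates, and put $w_i=\bar w_i/\bar w_{i-1}$. Then $\Theta^{-2}\le w_i\le\Theta^2$ and $\mathrm{Lip}(w_i)\le2\Theta^4$. Define
$$F_i(x)=\int_{-\infty}^{x_i}w_i(x_1,\dots,x_{i-1},s)\varphi(s)\,ds,\qquad S_i=\Phi^{-1}\circ F_i.$$
The triangular bijection $S$ sends $w\gamma_m$ to $\gamma_m$.

The numbers $\min(F_i,1-F_i)$ and $\bar\Phi(|x_i|)$ agree within a factor $\Theta^2$. The function $\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and zero at $0$. Hence $\varphi(S_i)$ and $\varphi(x_i)$ also agree within a factor $\Theta^2$. It follows that
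$$\Theta^{-4}\le\partial_iS_i\le\Theta^4,\qquad|\partial_lS_i|\le\frac{2\Theta^4\bar\Phi(|x_i|)}{\varphi(S_i)}\le C\Theta^6\quad(l<i).$$
These estimates bound $\mathrm{Lip}(S)$. Solving for one coordinate at a time bounds $\mathrm{Lip}(S^{-1})$ by $\Theta^{C(m)}$. Take $T=S^{-1}$. ∎

## Appendix B. Proofs of the lower bounds

**Proof of Theorem 7.** Realize $P$ in a Euclidean space. By uniform approximation and a straight-line homotopy, it suffices to treat Lipschitz $f$. Fix $\varepsilon\in(0,1)$. The constants $C_0,C$ below do not depend on $\varepsilon$, $\sigma$ or $m$.

Let $\mathsf U$ be uniform on the unit ball and $\mathsf Z'\sim\gamma_m$, with $\mathsf U,\mathsf Z',\xi$ independent. Define the random homotopy
$$H(v,\theta)=D\big(E_\xi(f(v)+\varepsilon\mathsf U)\cos\theta+\mathsf Z'\sin\theta\big),\qquad0\le\theta\le\pi/2.$$
It joins $f+\varepsilon\mathsf U$ to a constant and is $L_DL_E\mathrm{Lip}(f)$-Lipschitz in $v$.

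By (2.2), for small $\sigma$ and all $v$,
$$\mathrm{Law}(f(v)+\varepsilon\mathsf U)\le e^{\lambda(V(f(v))+C_0\varepsilon)}\nu_\sigma.$$
The law of its code is therefore at most $Me^{\lambda(V(f(v))+C_0\varepsilon)}\gamma_m$. Also, uniformly for bounded $r$,
$$\gamma_m(d_K\circ D>r)\le M\gamma_{d,\sigma^2}(|x|>r)\le e^{-\lambda(r^2/2-o(1))}.$$
Define $r_j(v)>0$ by $\frac12r_j(v)^2=V(f(v))+\ell_j+(C_0+1)\varepsilon$. Lemma 2 and the identity $\ell_j-\alpha=j(\alpha+\beta)$ give, uniformly in $v$,
$$\mathbb P\Big(\max_\theta d_K(H(v,\theta))\ge r_j(v)+\varepsilon\Big)\le e^{-\lambda(j(\alpha+\beta)+\varepsilon-o(1))}. \tag{B.1}$$

For each $j\le\dim P$, choose an $\varepsilon/(L_DL_E)$-net of $P^{(j)}$ with at most $e^{\lambda(j(\alpha+\beta)+o(1))}$ points. By a union bound, for small $\sigma$ some realization of $H$ avoids the event in (B.1) at all net points. The Lipschitz bound in $v$ then gives
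$$V(H(v,\theta))\le V(f(v))+\ell_j+C\varepsilon\qquad(v\in P^{(j)}).$$
Precede $H$ by the translation from $f$ to $f+\varepsilon\mathsf U$. Since $\varepsilon$ is arbitrary, (3.1) follows. ∎

**Proof of Corollary 8.** A class in $\tilde H_k(K_c;\mathbb Z_2)$ is carried by a map from a finite complex of dimension at most $k$. By (3.1), that map is null-homotopic in $K_{c+\ell_k+\varepsilon}$ for every $\varepsilon>0$. Hence $\mathrm{pers}_k\le\ell_k$. In the manifold case, $K_c$ retracts onto $K$ for $c<r_K^2/2$, so the fundamental class modulo two survives in $K_c$. ∎

**Proof of Proposition 9.** Let $\mathrm{pr}$ be the orthogonal projection onto the span of the sphere, identified with $\mathbb R^{k+1}$. Take $\mathsf Z\sim\gamma_d$, $\mathsf Z'\sim\gamma_m$ and $\xi$ independent. On $\mathbb S^k\times[0,\pi/2]$, put
$$H(v,\theta)=\mathrm{pr}\,D\big(E_\xi(Rv+\sigma\mathsf Z)\cos\theta+\mathsf Z'\sin\theta\big).$$
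This contracts the sphere of radius $R$ centred at $\sigma\,\mathrm{pr}\,\mathsf Z$. If $\sigma|\mathrm{pr}\,\mathsf Z|<R-\eta$, the image of $H$ must contain the centred ball $B_\eta$.

The Jacobian of $H$ is at most $(RL_DL_E)^k|\partial_\theta H|$. For uniform $v$, the pair $(E_\xi(Rv+\sigma\mathsf Z),\mathsf Z')$ has law at most $M\gamma_m\otimes\gamma_m$. The Hilbert–Schmidt norm of $\nabla(\mathrm{pr}\,D)$ is at most $\sqrt{k+1}\,L_D$. The area formula and the independence used in Lemma 2 therefore give
$$|B_\eta|\,\mathbb P(\sigma|\mathrm{pr}\,\mathsf Z|<R-\eta)\le\tfrac\pi2|\mathbb S^k|(RL_DL_E)^k\sqrt{k+1}\,L_DM^2\,(\mathrm{pr}_\#\nu_\sigma)(B_\eta).$$
Divide by $|B_\eta|$ and let $\eta\to0$. The limiting probability is at least $1/2$ by Markov's inequality. The density of $\mathrm{pr}_\#\nu_\sigma$ at zero is $(2\pi\sigma^2)^{-(k+1)/2}e^{-\lambda R^2/2}$. This proves the bound with the constant
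$$c_k=\frac{2^{(k+1)/2}\,\Gamma((k+1)/2)}{2\pi\sqrt{k+1}}.$$
We have $c_k>1/5$, because $c_1,c_2>1/5$ and $c_{k+2}\ge c_k$.

For the GIF, apply Lemma 1 with the classical bound (Dyson, Lieb and Simon, 1978)
$$\Sigma_u(y)\preceq\frac{R^2}{k+1}\mathbf I. \tag{B.2}$$
To verify it, note that $\Sigma_u(y)$ is the Hessian at $uy$ of the log-Laplace transform of $\rho$. That transform equals $\sum_i\log(1+R^2|\mathrm{pr}\,x|^2/\jmath_i^2)$, where the $\jmath_i$ are the positive zeros of the Bessel function $J_{(k-1)/2}$. The Hessian of each summand is bounded above by its value at zero. Hence $\Sigma_u(y)\preceq\mathrm{Cov}(\rho)$. ∎

## Appendix C. Proof of Theorem 10

Fix a cube $Q=[-n,n]^d$ with integer $n\ge R+1$, and let $\Pi$ be the nearest-point projection onto $Q$.

**Proposition 15.** *Let $0<\delta\le\varepsilon\le1/2$, with $1/\delta$ an integer. Let $j(x)$ be the number of coordinates of $x$ outside $\delta\mathbb Z$. Suppose a homotopy $h$ from the inclusion $Q\to\mathbb R^d$ to a constant satisfies*
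$$V(h(x,\theta))\le V(x)+\ell_{j(x)}+\varepsilon. \tag{C.1}$$
*Then, for all small $\sigma$, there is an auto-encoder with $m=2d+1$ and*
$$M\le1+e^{-\varepsilon\lambda},\qquad L_D\le e^{\lambda(\alpha+C\varepsilon)},\qquad L_E\le e^{\lambda(\beta+C\varepsilon)},$$
*where $C$ depends only on $d,n,\alpha,\beta$.*

If $(\alpha,\beta)\in\mathcal A(K)$, then (C.1) follows from Definition 6 applied to the barycentric subdivision of the $\delta$-grid in $Q$. Letting $\varepsilon\to0$ slowly enough, with $\varepsilon\ge\sigma$, gives Theorem 10.

**Proof of Proposition 15.** The positive constants $C,c_0$ depend only on $d,n,\alpha,\beta$. Constants $C_\varepsilon$ may also depend on $\varepsilon,\delta,h$. All estimates are for sufficiently small $\sigma$.

Append to $h$ the segment from its endpoint to a nearest point $x_*\in K$. Then approximate $h$ uniformly by a Lipschitz map with the same values at both ends. This preserves (C.1) with $2\varepsilon$ in place of $\varepsilon$.

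*Step 1: stretching and rounding.* Let $\chi:\mathbb R\to[0,1]$ be smooth and $\delta$-periodic, equal to zero on $[0,\delta/4]$ and to one on $[\delta/2,3\delta/4]$. Set
$$\psi(u)=A\int_0^ue^{-\lambda\beta\chi},$$
where $A\in[1,4]$ is chosen so that $\psi$ fixes $\delta\mathbb Z$. Let $\omega$ be the continuous function that fixes $\delta\mathbb Z$, is affine on each interval
$$I_i=\delta(i+\tfrac12)+[0,\tfrac14\delta e^{-\lambda\alpha}],$$
and is locally constant elsewhere. Then $e^{-\lambda\beta}\le\psi'\le4$ and $\mathrm{Lip}(\omega)=4e^{\lambda\alpha}$.

Both functions act coordinatewise. For $y\in\mathbb R^d$, write
$$x=\psi(y),\qquad g=\Pi\omega(y),\qquad\Delta=|x-\Pi x|.$$
Then $|x-y|$ and $|g-\Pi x|$ are at most $\sqrt d\,\varepsilon$, and $\langle x\rangle\le C+\Delta$.

If $g_l\notin\delta\mathbb Z$, then $x_l\in\bigcup_i\psi(I_i)$. This periodic set has length at most $\delta e^{-\lambda(\alpha+\beta)}$ per period. Consequently,
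$$\int_{\{j(g)=j\}}e^{-\|x\|_1}\,dx\le Ce^{-\lambda j(\alpha+\beta)}. \tag{C.2}$$

*Step 2: the acceptance region.* When $x\sim\nu_\sigma$, the density of $y$ is $q(y)=p(x)\prod_l\psi'(y_l)$. By (2.1), we can choose $B=C\lambda^{d/2}$ so that
$$e^{-C\lambda\langle x\rangle^2}\le\frac{q(y)}{B\varphi(y)}\le\tfrac12e^{-\langle x\rangle^2}.$$
Define $\tau(y)\ge0$ by $\bar\Phi(\tau)=q/(B\varphi)$. Then $c_0\langle x\rangle\le1+\tau\le C\sqrt\lambda\langle x\rangle$. The ratio $\varphi(\tau)/\bar\Phi(\tau)$ is increasing and comparable to $1+\tau$. Since $|\nabla\log(q/\varphi)|\le C_\varepsilon\lambda\langle x\rangle$, we obtain $\mathrm{Lip}(\tau)\le C_\varepsilon\lambda$.

Let $\Lambda=e^{C_*\varepsilon\lambda}$, with $C_*\ge1$ to be chosen. For a latent point $(y,t,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$, put
$$s=\Lambda(\tau(y)-t),\qquad U_l=\frac{2\Phi(z_l)-1}{4\sqrt d}.$$
Under the measure $B\gamma_{2d+1}$, the vector $U$ is uniform on a cube, independently of $(x,s)$, and $|U|\le1/4$. The restriction of this measure to $\{s\le0\}$ has $x$-marginal exactly $\nu_\sigma$. On $\{s>0\}$, the density of $(x,s)$ is
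$$\varrho(x,s)=p(x)\frac{\varphi(\tau-s/\Lambda)}{\Lambda\bar\Phi(\tau)}\le\Lambda^{-1/2}p(x)\langle x\rangle e^{s\langle x\rangle}. \tag{C.3}$$

*Step 3: a continuous rejection map.* Put $s_*=2+\Delta+e^{-\lambda\alpha}$, and define a continuous path $\zeta(y,s)$ as follows.

| Range of $s$ | Path $\zeta(y,s)$ |
|---|---|
| $s\le1$ | stays at $x$ |
| $1\le s\le1+\Delta$ | moves from $x$ to $\Pi x$ at unit speed |
| $1+\Delta\le s\le2+\Delta$ | moves linearly from $\Pi x$ to $g$ |
| $2+\Delta\le s\le s_*$ | equals $h(g,e^{\lambda\alpha}(s-2-\Delta))$ |
| $s\ge s_*$ | stays at $x_*$ |

Add a small noise with an inward bias:
$$G(y,t,z)=\zeta+\varepsilon\min(1,s_+)\big(U-\zeta/\langle\zeta\rangle\big).$$
Thus $G=x$ on $\{s\le0\}$.

The second piece of $\zeta$ is the proximal map of $(s-1)\operatorname{dist}(\cdot,Q)$, so it is $1$-Lipschitz in each of $x$ and $s$. In the fourth piece, the two factors $e^{\lambda\alpha}$ occur in different arguments of $h$. Hence
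$$\mathrm{Lip}(G)\le C_\varepsilon\lambda\Lambda e^{\lambda\alpha}. \tag{C.4}$$

Let $w=1$ for $s\le3+\Delta$ and $w=\Lambda^{-1}$ for $s\ge4+\Delta$, with linear interpolation in $s$ between these ranges. Set $\mu=wB\gamma_{2d+1}$. We will prove that
$$G_\#(\mu|_{\{s>0\}})\le e^{-\varepsilon\lambda}\nu_\sigma. \tag{C.5}$$

*Step 4: the density along the path.* For $\Delta>0$, let $\mathbf n=(x-\Pi x)/\Delta$. Since $\Pi x\cdot\mathbf n\ge n\ge R+1$, the gradient bound in (2.1) gives
$$\log\frac{p(x-u\mathbf n)}{p(x)}\ge\lambda\int_0^u(1+\Delta-v)\,dv\ge c_0\lambda u\langle x\rangle\qquad(0\le u\le\Delta). \tag{C.6}$$
For $J=U-\zeta/\langle\zeta\rangle$, we have $-\zeta\cdot J\ge\frac12\langle\zeta\rangle-1$. The same gradient bound gives
$$\log\frac{p(\zeta+\varepsilon vJ)}{p(\zeta)}\ge\varepsilon\lambda v\big(\tfrac12\langle\zeta\rangle-C\big)\qquad(0\le v\le1). \tag{C.7}$$
These inequalities imply
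$$\log\frac{p(G)}{p(x)}\ge\varepsilon\lambda(c_0s\langle x\rangle-C)\qquad(0<s\le2+\Delta).$$
On the first piece of the path, this is (C.7). On the second, add (C.6) and (C.7) and use $\langle\zeta\rangle+(s-1)\langle x\rangle\ge\langle x\rangle$. On the third, use (C.6) with $u=\Delta$, together with $|\log p(G)-\log p(\Pi x)|\le C\varepsilon\lambda$ and $s\langle x\rangle\le3\Delta\langle x\rangle+C$.

Combining this with (C.3) gives, for every value of $U$,
$$\varrho(x,s)\le\Lambda^{-1/2}e^{C\varepsilon\lambda}p(G)\langle x\rangle e^{-s\langle x\rangle}\qquad(0<s\le2+\Delta). \tag{C.8}$$
Also, (C.3) and (C.6) give
$$\varrho(x,s)\le C\Lambda^{-1/2}p(\Pi x)e^{-\|x\|_1}\qquad(2+\Delta\le s\le4+\Delta). \tag{C.9}$$

*Step 5: the rejected mass.* Let $F\ge0$ be measurable with $\int Fp=1$. For fixed $(x,s)$ with $s\ge1$, the point $G$ is uniform on a cube of side $\varepsilon/(2\sqrt d)$. Hence
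$$\mathbb E_U[(Fp)(G)]\le C_\varepsilon. \tag{C.10}$$
We bound $\int F(G)\,d\mu$ over four ranges.

1. Suppose $0<s\le1$. For fixed $(s,U)$, the map $x\mapsto G$ is a diffeomorphism with Jacobian at least $2^{-d}$, and $|G-x|\le1$. Change variables in (C.8), and then use $\int_0^1\langle G\rangle e^{-s\langle G\rangle}ds\le1$. The contribution is at most $C\Lambda^{-1/2}e^{C\varepsilon\lambda}$.

2. Suppose $1\le s\le2+\Delta$. By (C.8), (C.10) and the integrability of $e^{-\langle x\rangle}$, the contribution is at most $C_\varepsilon\Lambda^{-1/2}e^{C\varepsilon\lambda}$.

3. Suppose $2+\Delta\le s\le s_*$ and $j(g)=j$. By (C.1), the point $G$ lies in a fixed bounded set and $V(G)\le V(\Pi x)+\ell_j+C\varepsilon$. By (2.2), $p(\Pi x)\le e^{\lambda(\ell_j+C\varepsilon)}p(G)$. The $s$-interval has length $e^{-\lambda\alpha}$. By (C.9), (C.10) and (C.2), the contribution is at most
$$C_\varepsilon\Lambda^{-1/2}e^{\lambda(\ell_j+C\varepsilon)}e^{-\lambda\alpha}e^{-\lambda j(\alpha+\beta)}=C_\varepsilon\Lambda^{-1/2}e^{C\varepsilon\lambda}.$$

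4. Suppose $s\ge s_*$. Then $|G-x_*|\le2\varepsilon$, so $1\le e^{C\varepsilon\lambda}p(G)$. By (C.9) and the definition of $w$, this range has $\mu$-mass at most $C\lambda^{d/2}\Lambda^{-1/2}+B/\Lambda$. By (C.10), it contributes at most $C_\varepsilon\lambda^{d/2}\Lambda^{-1/2}e^{C\varepsilon\lambda}$.

The constant $C$ does not depend on $C_*$. Choosing $C_*=2C+4$ proves (C.5).

*Step 6: the auto-encoder.* The total mass $|\mu|$ lies in $[1,1+e^{-\varepsilon\lambda}]$. Lemma 3 applies to the weight $Bw/|\mu|$ with $\Theta=\Lambda^2$. It gives a bijection $T$ sending $\gamma_{2d+1}$ to $\mu/|\mu|$, with both Lipschitz constants at most $e^{C\varepsilon\lambda}$.

Let $\xi_0$ be uniform on $(0,1)$, and let $\xi_1\sim\gamma_d$ be independent of it. With $y=\psi^{-1}(x)$, define
$$\tilde E_\xi(x)=\big(y,\ \bar\Phi^{-1}(\xi_0\bar\Phi(\tau(y))),\ \xi_1\big).$$
This map takes values in $\{s\le0\}$, so $G\circ\tilde E_\xi=\mathrm{id}$. For $x\sim\nu_\sigma$, its law is exactly $\mu|_{\{s\le0\}}$. Its middle coordinate is $1$-Lipschitz in $\tau$, because $\varphi/\bar\Phi$ is increasing. Hence $\mathrm{Lip}(\tilde E_\xi)\le C_\varepsilon\lambda e^{\lambda\beta}$.

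Take $D=G\circ T$ and $E_\xi=T^{-1}\circ\tilde E_\xi$. The code law is at most $|\mu|\gamma_{2d+1}$. The remaining claims follow from (C.4) and (C.5). ∎

## Appendix D. Proof of Theorem 11

Projection onto the $i$th factor maps $K_c$ into $\mathbb R^{k_i+1}\setminus\{0\}$ for $c<R_i^2/2$. The $i$th sphere therefore survives in $K_c$, and Corollary 8 gives the stated inequalities.

For the converse, Theorem 7 shows that it suffices to construct invertible auto-encoders. By taking product maps, we may assume that $K=R\mathbb S^k$ and $\ell_k=R^2/2$. If $k=0$ or $\beta=0$, the GIF suffices, by (1.1) or by Lemma 1 and (B.2).

Otherwise, define $R_0\in(0,R]$ by $R_0^2/2=k\beta$. The map
$$x\mapsto\sigma Y_{R_0/(R\sigma),\,1/\sigma}(x/\sigma)$$
sends the smoothed sphere of radius $R_0$ to the smoothed sphere of radius $R$. By Lemma 1 and (B.2), it is $e^{\lambda\alpha}$-Lipschitz with a $1$-Lipschitz inverse. It remains to treat $\alpha=0$ and $\beta=R^2/(2k)$.

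Fix a small $\varepsilon>0$. Call a quantity *polynomial* if it is at most $C_\varepsilon\lambda^C$. We will tilt $\nu_\sigma$ so that its leading potential has only one critical point, and then remove the tilt.

*Step 1: the potential.* Choose a smooth function $g$ with
$$g(s)=\tfrac12(s+R)^2\quad(s\le\varepsilon),\qquad g(s)=\tfrac12(s-R)^2\quad(s\ge2R+2\varepsilon),$$
such that $g'(s)>0$ and $g(s)\ge g(-s)$ for $s\ge0$. To obtain it, continue the first parabola with a very small positive slope, and take a smoothed maximum with the second on $s\ge R$. In polar coordinates, put
$$W(r\theta)=\frac{1+\theta_1}2g(r)+\frac{1-\theta_1}2g(-r),\qquad\kappa(r)=\frac\lambda2\big(g(r)-g(-r)\big).$$
Then $0\le2\kappa\le\lambda(R^2/2+C\varepsilon)$, and $\kappa$ vanishes for $r\ge2R+2\varepsilon$.

Near the origin, $W(x)=\frac12|x+Re_1|^2$, so $W$ is smooth. For $r>R$, we have $\partial_rW>0$. For $0<r\le R$, we have $\kappa>0$, so a critical point must lie on the first axis, where $W(se_1)=g(s)$. The only critical point is thus the nondegenerate minimum $-Re_1$, at which $W=0$.

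Take a Morse chart $\Psi_0$ there, so that $W(\Psi_0(z))=|z|^2/2$. By a partition of unity, choose a smooth vector field $\zeta$ with $\zeta\cdot\nabla W=2W$. We require it to equal the image of the field $z$ near the minimum, and $(r-R)\partial_r$ for large $r$. For small $z$, define $\Psi(e^tz)$ by flowing $\Psi_0(z)$ along $\zeta$ for time $t$.

Since $W$ is proper, the flow is complete and every backward orbit tends to the minimum. Hence $\Psi$ is a diffeomorphism of $\mathbb R^{k+1}$ with $W(\Psi(z))=|z|^2/2$. For large $|z|$, it has the form $(|z|+R)\chi(z/|z|)$, where $\chi$ is a diffeomorphism of $\mathbb S^k$. It follows that $\Psi$ is bi-Lipschitz and that $\log|\det\nabla\Psi|$ is bounded and Lipschitz. The map $\Psi$ does not depend on $\sigma$.

*Step 2: the tilted measure.* Let $\mathcal L(u)$ be the spherical average of $e^{-u(1+\theta_1)}$. For $u\ge0$, we have $\mathcal L(u)\asymp(1+u)^{-k/2}$ and $|(\log\mathcal L)'|\le2$. Let $\mu$ have density
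$$p(x)\frac{e^{-\kappa(r)(1+\theta_1)}}{\mathcal L(\kappa(r))}=(2\pi\sigma^2)^{-(k+1)/2}e^{-\lambda W(x)}\frac{\mathcal L(\lambda Rr)}{\mathcal L(\kappa(r))}.$$
It has the same radial law as $\nu_\sigma$. Its pullback under $z\mapsto\Psi(\sigma z)$ has density
$$\varphi(z)\,|\det\nabla\Psi(\sigma z)|\,\frac{\mathcal L(\lambda Rr)}{\mathcal L(\kappa(r))},\qquad r=|\Psi(\sigma z)|.$$

Write this pullback as $w\gamma^*$, where $\gamma^*$ is the probability measure proportional to $(k+|z|^2)^{-k/4}\gamma_{k+1}$. Since $1+r\asymp1+\sigma|z|$, the quantities $\sup w$, $\sup w^{-1}$ and $\mathrm{Lip}(w)$ are polynomial.

The potential of $\gamma^*$ has Hessian between $\frac12\mathbf I$ and $\frac32\mathbf I$. By Caffarelli's theorem, applied in both directions, the optimal map $T^*$ from $\gamma_{k+1}$ to $\gamma^*$ and its inverse are $\sqrt2$-Lipschitz. Apply Lemma 3 to $w\circ T^*$ and compose the maps. This gives a transport from $\gamma_{k+1}$ to $\mu$ with both Lipschitz constants polynomial.

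*Step 3: removing the tilt.* Fix $\kappa\ge0$ and write $\theta_1=\cos\phi$. The angular density $f(\phi)=e^{-\kappa(1+\cos\phi)}/\mathcal L(\kappa)$ is nondecreasing on $[0,\pi]$, and
$$e^{-2\kappa}\le f\le C(1+\kappa)^{k/2}.$$
Let $N(\phi)$ be the uniform measure of the cap of angle $\phi$, and put $F(\phi)=\int_0^\phi f\,dN$. Let $A_\kappa$ move each point along its meridian to the angle $\phi^*$ defined by $N(\phi^*)=F(\phi)$. It sends the density $f$ to the uniform density.

Write $\approx$ for equality within a factor $(2+\kappa)^C$. Monotonicity and the upper bound on $f$ give $1-F\approx1-N$ and $F\le fN$. On the band of angles $[\phi-\phi/(2+\kappa),\phi]$, the density is at least $e^{-\pi}f(\phi)$. This band has measure at least $C^{-1}(\phi/(2+\kappa))^k$. Hence $F\approx fN$.

Since $N(1-N)\asymp\sin^k\phi$ and $N'\propto\sin^{k-1}\phi$, we obtain
$$\frac{\sin\phi^*}{\sin\phi}\approx f^{1/k},\qquad\frac{d\phi^*}{d\phi}=f\Big(\frac{\sin\phi}{\sin\phi^*}\Big)^{k-1}\approx f^{1/k}.$$
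These are the singular values of the differential of $A_\kappa$. Moreover, $\partial_\kappa F$ is minus the covariance, under $f$, of $\theta_1$ and the indicator of the cap. Thus $|\partial_\kappa F|\le2F(1-F)\le C\sin^k\phi^*$, and $|\partial_\kappa\phi^*|\le C$.

The homeomorphism $A(r\theta)=rA_{\kappa(r)}(\theta)$ sends $\mu$ to $\nu_\sigma$. Off the first axis, its differential is block triangular in polar frames. The diagonal blocks are $1$ and the differential of $A_\kappa$. The off-diagonal block is at most $Cr|\kappa'(r)|$, which is polynomial.

Hence $\mathrm{Lip}(A)$ is polynomial, and $\mathrm{Lip}(A^{-1})$ is at most a polynomial times $e^{\lambda(R^2/(2k)+C\varepsilon)}$. Compose with Step 2 and let $\varepsilon\to0$ slowly. ∎

## Appendix E. Proofs of the applications

**Proof of Corollary 12.** Every $x\in\operatorname{conv}K_c$ has the form $\mathbb E\mathsf Y+w$, where $\mathsf Y$ takes values in $K$ and $|w|^2<2c$. Then $\mathbb E|x-\mathsf Y|^2<2c+R^2$. Hence
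$$\operatorname{conv}K_c\subset K_{c+R^2/2}.$$

Subdivide $P$ so that $V\circ f$ oscillates by less than $\varepsilon$ on each simplex. For a simplex $e$, put $c_e=\max_eV\circ f+\varepsilon$. Extend $f$ to the cone over $P$ by induction on dimension, sending the apex into $K$.

If $\dim e\le k-1$, the boundary of the cone over $e$ is a sphere of that dimension mapped into $K_{c_e}$. By connectivity, the map extends inside $K_{c_e}$. If $\dim e\ge k$, extend it inside $\operatorname{conv}K_{c_e}$. This gives (3.1) with $2\varepsilon$ and proves (a).

If every $K_c$ is contractible, all extensions can be made inside $K_{c_e}$, so $(0,0)\in\mathcal A(K)$. Conversely, suppose $(0,0)\in\mathcal A(K)$. By compactness and (3.1), every sphere mapped into $K_c$ contracts within $K_c$. Whitehead's theorem shows that this open set is contractible. ∎

**Proof of Corollary 13.** Necessity is Corollary 8. For sufficiency, Proposition 15 and Theorem 7 show that it is enough to verify (C.1) for every $\varepsilon$.

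Put $\eta=\varepsilon/5$. Take a grid of mesh $\delta\le\varepsilon$ in $Q$ such that $V$ oscillates by less than $\eta$ on each closed square. Give each edge $e$ the weight $\max_eV$. Choose a minimum spanning tree, rooted at a vertex where $V<\eta$. We define the contraction on cones over cells.

*Vertices.* Since $\alpha\ge\mathrm{pers}_0$, a vertex $v$ is joined to the root by a path in $K_{V(v)+\alpha+2\eta}$. Projecting this path onto $Q$ does not increase $V$. Following the boundaries of the squares it meets gives an edge path in $K_{V(v)+\alpha+3\eta}$. The tree path $\Gamma_v$ minimizes the largest edge weight, so it lies in the same set. Contract $v$ along $\Gamma_v$.

*Edges.* For $e=vv'$, we must fill a loop in the graph $\Gamma_v\cup\Gamma_{v'}\cup e$, which lies in $K_{V(v)+\alpha+4\eta}$. If $e$ belongs to the spanning tree, this graph is a tree.

Otherwise, the graph has a single cycle, and $e$ has the largest weight on that cycle. The cycle is therefore a Jordan curve in $K_{V(v)+\eta}$. Since $\ell_1\ge\mathrm{pers}_1$, it is null-homologous modulo two in $K_{V(v)+\ell_1+2\eta}$. Its winding number about every interior point is odd, so its interior lies in that set. In both cases, the loop can be filled in $K_{V(v)+\ell_1+4\eta}$.

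*Squares.* The boundary of the cone over a square $S$ is now a two-sphere mapped into $K_c$, where $c=\min_SV+\ell_1+5\eta$. Open planar sets have trivial second homotopy group, so the map extends inside $K_c$. This proves (C.1). ∎

**Proof of Proposition 14.** The support lies in the ball of radius $R$, so (1.1) applies. By symmetry, the vertical axis is invariant and $\Sigma_u$ is diagonal on it. The horizontal derivative of the GIF decoder at $(0,T)$ is therefore
$$\sigma\exp\int_0^{1/\sigma}u\,\big[\Sigma_u(Y_{0,u}(0,T))\big]_{11}\,du.$$
The trajectory stays above height $T-R/\sigma$. For each $u>0$, the posterior concentrates equally on the tips $(\pm R,0)$ as $T\to\infty$. By dominated convergence, the derivative tends to $\sigma e^{\lambda R^2/2}$.

For the second claim, take the triangular transport
$$D(z)=\big(T_1(z_1),\,T_2(z_2;T_1(z_1))\big).$$
Here $T_1$ is the increasing map from $\gamma_1$ to the first marginal. The map $T_2(\cdot\,;x_1)$ is the increasing map to the conditional law of the second coordinate. Both are one-dimensional GIF decoders, so their inverses are $1/\sigma$-Lipschitz.

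By Gaussian isoperimetry, if a law on $\mathbb R$ is an $L$-Lipschitz image of a standard Gaussian in any dimension, then its increasing map is $L$-Lipschitz. Since $\mathsf U$ is an $R$-Lipschitz image of $\gamma_1$, this gives $\mathrm{Lip}(T_1)\le\sqrt2R$.

Given $x_1$, the second coordinate is $|\mathsf U_{x_1}|-R+\sigma\mathsf Z$, where $\mathsf U_{x_1}$ is $N(x_1,\sigma^2)$ conditioned on $[-R,R]$. By Caffarelli's theorem, $\mathsf U_{x_1}$ is a $\sigma$-Lipschitz image of $\gamma_1$. Hence $T_2$ is $\sqrt2\sigma$-Lipschitz in $z_2$.

Finally, $\mathsf U_{x_1}$ is stochastically increasing in $x_1$, while $\mathsf U_{x_1}-x_1$ is stochastically decreasing. The quantile coupling therefore satisfies $|\mathsf U_{x_1}-\mathsf U_{x_1'}|\le|x_1-x_1'|$. It follows that $T_2$ is $1$-Lipschitz in $x_1$. These estimates give $L_D\le\sqrt6R$ and $L_E\le\sqrt3/\sigma$. ∎
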